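\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ts}{\tilde{s}}
\newcommand{\scM}{\mathcal{M}}
\newcommand{\scU}{\mathcal{U}}
\newcommand{\norm}[1]{\|#1\|}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}

\begin{document}

\title{Second-Order Online Learning in Matrix Multiplication Time \\ and the Cost of Revealing the Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Second-order online algorithms, such as the Vovk-Azoury-Warmuth forecaster, the second-order Perceptron and AROW, have guarantees that depend only logarithmically on the conditioning of the data. In dimension $d$, each of their updates takes order $d^2$ operations. Diagonal and low-rank variants are faster, but have weaker guarantees.

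We show that the quadratic cost can be avoided. A randomized algorithm attains the Vovk-Azoury-Warmuth regret bound on every sequence, up to a factor $1+\varepsilon$ and an additive constant, in total time $\tO(N+d^{\omega})$. Here $N$ is the size of the sparse input and $\omega<2.372$ is the matrix multiplication exponent. Up to logarithmic factors, this is the best known time for solving a single least squares problem offline. The mistake bounds of the second-order Perceptron and of AROW are attained in amortized time $\tO(d^{\omega-1})$ per update, even if the examples depend on past predictions. We then show that the weights must stay hidden. Under the Online Matrix-Vector conjecture, a learner whose weights are visible to the adversary needs total time $d^{3-o(1)}$, on a class of sequences where our updates take $\tO(d^{\omega})$ in total. The same lower bound shows that the cubic running time of cutting plane methods is optimal under this conjecture.
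\end{abstract}

\section{Introduction}
First-order online algorithms process an example in the time needed to read it. Second-order algorithms also maintain the inverse of the feature correlation matrix, and in return their bounds contain a log-determinant in place of a product of norms. This family includes the Vovk-Azoury-Warmuth forecaster \citep{Vovk,AW}, the second-order Perceptron \citep{CCG}, AROW \citep{CKD}, and the Online Newton Step \citep{HAK}. \citet{OCC} derived the first three from mirror descent with time-varying regularizers. Because the inverse costs order $d^2$ operations per update, they also analyzed diagonal regularizers, which do well on some data but ignore correlations between features. This raises the question of whether the full guarantee requires quadratic time.

Several ways of reducing the cost have been studied since. Low-rank sketches \citep{Luo,Yang} are fast when the spectrum of the data decays, and row sampling \citep{CLV} trades regret for time. \citet{MG} avoid the projections of the Online Newton Step, but keep the matrix. \citet{JPW} maintain a constant-accuracy least squares solution under row insertions, in time nearly linear in the input size plus a term cubic in $d$. They also prove, under the Online Matrix-Vector (OMv) conjecture, that a high-accuracy solution requires time $d^{2-o(1)}$ per row. To our knowledge, every published algorithm with the full log-determinant guarantee takes at least order $d^3$ operations in the worst case, as soon as there are $d$ rounds. Offline, least squares takes time $\tO(N+d^\omega)$ \citep{CW,NN}. The online problem looks harder because fast matrix multiplication needs a batch of examples, whereas each prediction is due before the next example arrives.

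In this paper we close the gap between the two running times. Our starting point is a feature of Lemma~1 of \citet{OCC}: the price of changing the regularizer is the increase of its conjugate \emph{at one point}, the current sum of the updates. For a block of rounds, we replace the quadratic regularizer with a random one, supported on an affine subspace of low dimension and slightly inflated there. The two regularizers are far apart as functions. Still, with high probability, switching back at the end of the block costs nothing. The subspace is drawn before the block is seen, and the block is absorbed after it ends, so both operations are matrix products. Applying this idea recursively gives the result.

Several ingredients have precedents. Random low-rank covariances and their inflation are used in ensemble Kalman filtering \citep{Evensen,AA}. Sketches whose size is governed by the effective dimension are standard for offline ridge regression \citep{ACW}. Batching updates at several time scales is used in dynamic linear algebra, where the exponent $\omega-1$ is obtained with advance information on the updates \citep{BNS}. We use no such information, and we do not approximate the weights of the exact algorithm. We preserve only the inequality from which its guarantees follow.

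Our second result shows when the quadratic cost is real. Under the OMv conjecture, a classifier whose weights are visible to the adversary needs total time $d^{3-o(1)}$. This covers all deterministic algorithms that choose a weight vector before seeing the instance. It also covers convex feasibility with a separation oracle, for which \citet{JLSW} obtained cubic running time and gave evidence of its optimality. We derive this optimality from a standard conjecture, with no restriction on the number of oracle calls. The hard instance combines a subspace constraint with a chain of hidden directions, as in the memory lower bounds of \citet{MSSV}, and it confines the queries to a ball, in the spirit of \citet{Bubeck}. Amplifying a weak solver into an OMv algorithm is also the strategy of \citet{JPW}. Our main task is to extract such a solver from a learner that is never asked for any particular vector.

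\section{Online linear prediction}
At each step $t=1,\dots,T$ the learner receives $x_t\in\R^d$, makes a prediction, and then receives $y_t\in\R$. We assume that $T\ge3$ is known; an upper bound is enough. As in \citet{OCC}, the sequence is arbitrary and fixed in advance, unless we say otherwise. For a parameter $a>0$, let
\[
A_t=aI+\sum_{j\le t}x_jx_j^\top,\qquad
\chi_t=x_t^\top A_{t-1}^{-1}x_t,\qquad
P^*=\min_{u\in\R^d}\Bigl(a\norm{u}^2+\sum_t(y_t-u^\top x_t)^2\Bigr).
\]
Second-order bounds are expressed through
\begin{equation}\label{eq:Lambda}
\Lambda=\sum_t x_t^\top A_t^{-1}x_t=\sum_t\frac{\chi_t}{1+\chi_t}
\le\ln\det(A_T/a)\le d\ln\Bigl(1+\frac{1}{ad}\sum_t\norm{x_t}^2\Bigr).
\end{equation}
The size of the input is $N=\sum_t(1+\norm{x_t}_0)$.

Our upper bounds count arithmetic operations on real numbers, including square roots and Gaussian draws. We fix $\omega\in(2,3)$ such that $p\times p$ matrices can be multiplied in $O(p^\omega)$ operations; one can take $\omega=2.372$ \citep{Alman}. Inversion and Cholesky factorization of positive definite matrices have the same cost. The notation $\tO$ hides factors polynomial in $1/\varepsilon$ and $\ln(dT/\delta)$, where $\varepsilon,\delta\in(0,1)$ are the accuracy and the failure probability. In informal statements it also hides the logarithm in~\eqref{eq:Lambda}.

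\subsection{Further notation and definitions}
A \emph{state} is a pair $s=(w,Z)$ with $w\in\R^d$ and $Z\in\R^{d\times p}$. It represents the regularizer $f(u)=\frac12\min\{\norm{\alpha}^2: u=w+Z\alpha\}$, which is infinite outside an affine subspace. Let $E$ be a sequence of examples whose instances are the rows of $X$ and whose labels form the vector $y$. Put
\[
B=XZ,\qquad r=y-Xw,\qquad H=I+B^\top B,\qquad \alpha^*=H^{-1}B^\top r,
\]
and write $\norm{\alpha}_H^2=\alpha^\top H\alpha$ and $\Psi(B,z)=z^\top(I+B^\top B)^{-1}z$. The \emph{penalized loss} of $E$, and the \emph{variance} of a further instance $x$, are
\begin{equation}\label{eq:PV}
P(s;E)=\min_\alpha\bigl(\norm{\alpha}^2+\norm{r-B\alpha}^2\bigr)=\norm{r}^2-\Psi(B,B^\top r),
\qquad V(s;E,x)=\Psi(B,Z^\top x).
\end{equation}
For the initial state $s_0=(0,I/\sqrt a)$, these are $P^*$ and $\chi_t$. We write $EE'$ for the concatenation of two sequences. Completing the square gives
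\begin{equation}\label{eq:square}
\norm{\alpha}^2+\norm{r-B\alpha}^2=P(s;E)+\norm{\alpha-\alpha^*}_H^2.
\end{equation}
Let $m=x^\top(w+Z\alpha^*)$ be the ridge prediction on a further example $(x,y')$. Adding the square loss of this example to~\eqref{eq:square} and minimizing, we get the classical identity \citep[see, e.g.,][]{ZK}
\begin{equation}\label{eq:ridge}
P\bigl(s;E\,(x,y')\bigr)=P(s;E)+\frac{(y'-m)^2}{1+V(s;E,x)}.
\end{equation}
The \emph{effective dimension} of $B$ is $D(B)=\sum_i\sigma_i^2/(1+\sigma_i^2)$, where the $\sigma_i$ are its singular values. Let $b_j$ be the rows of $B$, and let $V_j$ be the variance of the $j$-th instance of $E$ given the preceding ones. Then
\begin{equation}\label{eq:deff}
D(B)=\sum_jb_j^\top H^{-1}b_j\le\sum_jb_j^\top\Bigl(I+\sum_{i\le j}b_ib_i^\top\Bigr)^{-1}b_j=\sum_j\frac{V_j}{1+V_j}.
\end{equation}
Finally, we use two Gaussian estimates \citep{DS}, each valid with probability at least $1-e^{-\gamma^2/2}$. A $q\times k$ standard Gaussian matrix with $q\le k$ has smallest singular value at least $\sqrt k-\sqrt q-\gamma$. For a fixed matrix $C$ and a standard Gaussian vector $g$, we have $\norm{Cg}\le\norm{C}_F+\gamma\norm{C}_{\mathrm{op}}$.

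\section{Random time-varying regularizers}
The algorithm is built from two operations on states. The first is \emph{compression}, which replaces $(w,Z)$ with $(w,Z\Gamma)$ for a random matrix $\Gamma$ with few columns. The important point in the next lemma is that the left inequality loses nothing.

\begin{lemma}\label{l:compress}
Fix $B\in\R^{n\times p}$ with $D(B)\le D$, a vector $z\in\R^p$, and numbers $\eta\in(0,1/10]$, $\gamma>0$. Let $k\ge(\sqrt{2D+1}+\gamma)^2/\eta^2$ and $\Gamma=G/\sqrt{(1-2\eta)k}$, where $G\in\R^{p\times k}$ is standard Gaussian. With probability at least $1-3e^{-\gamma^2/2}$,
\[
\Psi(B,z)\le\Psi(B\Gamma,\Gamma^\top z)\le e^{5\eta}\,\Psi(B,z).
\]
\end{lemma}
\begin{proof}
Let $c=1/(1-2\eta)$ and $\alpha=(I+B^\top B)^{-1}z$. Then $z=\alpha+B^\top B\alpha$ and $\Psi(B,z)=\norm{\alpha}^2+\norm{B\alpha}^2$. The quantity $\Psi(B\Gamma,\Gamma^\top z)$ is the maximum over $\beta\in\R^k$ of
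\[
J(\beta)=2z^\top\Gamma\beta-\norm{\beta}^2-\norm{B\Gamma\beta}^2
=2\alpha^\top\Gamma\beta-\norm{\beta}^2+\norm{B\alpha}^2-\norm{B(\Gamma\beta-\alpha)}^2.
\]
We apply a Gaussian estimate three times. First, $\norm{G^\top\alpha}\le(\sqrt k+\gamma)\norm{\alpha}$. Dropping the last term of $J$ gives
\[
\max_\beta J(\beta)\le\norm{\Gamma^\top\alpha}^2+\norm{B\alpha}^2\le c(1+\eta)^2\,\Psi(B,z)\le e^{5\eta}\,\Psi(B,z).
\]

For the lower bound, consider the span of $\alpha$ and of the right singular vectors of $B$ with $\sigma_i>1$. Its dimension is at most $2D+1$. Let the columns of $U$ be an orthonormal basis of this span, and let $U_\perp=I-UU^\top$. Then
\[
\norm{BU_\perp}_{\mathrm{op}}\le1,\qquad\norm{BU_\perp}_F^2\le\sum_{\sigma_i\le1}\sigma_i^2\le2D.
\]
By the second application, the smallest singular value of $U^\top G$ is at least $(1-\eta)\sqrt k$. Hence the system $U^\top\Gamma\beta=U^\top\alpha$ has a minimum-norm solution $\beta$ with
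\[
\norm{\beta}^2\le\frac{\norm{\alpha}^2}{c(1-\eta)^2}=\frac{\norm{\alpha}^2}{1+c\eta^2},
\]
where the equality follows from the choice of $c$. This solution satisfies $\alpha^\top\Gamma\beta=\norm{\alpha}^2$ and $\Gamma\beta-\alpha=U_\perp\Gamma\beta$. Moreover, $\beta$ is a function of $U^\top G$, which is independent of $U_\perp G$. The third application, conditionally on $U^\top G$, gives
\[
\norm{B(\Gamma\beta-\alpha)}\le\sqrt{c/k}\,\norm{\beta}\bigl(\sqrt{2D}+\gamma\bigr)\le\sqrt c\,\eta\norm{\beta}.
\]
Therefore $J(\beta)\ge2\norm{\alpha}^2+\norm{B\alpha}^2-(1+c\eta^2)\norm{\beta}^2\ge\Psi(B,z)$.
\end{proof}

By~\eqref{eq:PV}, compression does not increase the penalized loss of a block with small effective dimension. In the language of mirror descent, $P(s;E)=\norm{y}^2-2f_E^*(X^\top y)$, where $f_E(u)=f(u)+\frac12\norm{Xu}^2$. Thus, when we return from the compressed regularizer to the original one, the conjugate does not increase at the sum $X^\top y$ of the updates.

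The second operation \emph{absorbs} a finished block into the state. It is an application of offline sketching and preconditioning (proof in the Appendix).

\begin{lemma}\label{l:absorb}
Let $s$ be a state with $p\le d$ columns, and let $E$ be a sequence of input size $N_E$. Let $\eta\in(0,1/10]$ and $\zeta,\delta'\in(0,1/2)$. One can compute a state $s'$ with $p$ columns such that, with probability at least $1-\delta'$, for all $E'$ and $x$,
\begin{gather*}
P(s;E)+P(s';E')\le(1+\zeta)\,P(s;EE'),\\
V(s;EE',x)\le V(s';E',x)\le e^{5\eta}\,V(s;EE',x).
\end{gather*}
This takes $N_E+dp^{\omega-1}$ operations, up to a factor polynomial in $1/\eta$ and $\ln\frac{d}{\zeta\delta'}$.
\end{lemma}

Algorithm~\ref{alg} arranges the two operations in a binary tree. Its parameters are
\[
\bar h=\lceil\log_2T\rceil,\qquad
\eta=\frac{\varepsilon}{20(\bar h+1)},\qquad
\zeta=\frac1{2\bar hT},\qquad
\delta'=\frac{\delta}{8T},\qquad
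k_h=2^h\Bigl\lceil\frac{30}{\eta^2}\ln\frac{3T}\delta\Bigr\rceil.
\]
It starts with the call $\textsc{Learn}(\bar h,s_0)$, which has at least $T$ leaves, and halts when the examples run out. There are two rules for ending a leaf. A \emph{long} leaf ends as soon as the sum of $v_t/(1+v_t)$ over its examples reaches $1$. A \emph{short} leaf ends after one example. The same rule is used throughout a run.

\begin{algorithm}[h]
\begin{algorithmic}[1]
\STATE{\bfseries Input:} a height $h$ and a state $s=(w,Z)$
\STATE If $k_h<d$, draw $\Gamma$ with $k_h$ columns as in Lemma~\ref{l:compress} and set $\ts=(w,Z\Gamma)$; otherwise set $\ts=s$
\IF{$h=0$}
\STATE Let $E$ be empty
\REPEAT
\STATE Read $x_t$; output the ridge prediction $m_t$ given by $\ts$ and $E$, and $v_t=V(\ts;E,x_t)$
\STATE Read $y_t$ and append $(x_t,y_t)$ to $E$
\UNTIL{the leaf ends}
\ELSE
\STATE Run $\textsc{Learn}(h-1,\ts)$, and let $E$ be the examples that it reads
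\STATE Compute $s'$ from $\ts$ and $E$ by Lemma~\ref{l:absorb}
\STATE Run $\textsc{Learn}(h-1,s')$
\ENDIF
\end{algorithmic}
\caption{$\textsc{Learn}(h,s)$}
\label{alg}
\end{algorithm}

In some applications the examples given to the algorithm depend on its random choices. We call the input \emph{weakly adaptive} if the following holds once the random choices of its source are fixed. When a call of height $h$ starts, the past determines a list of at most $(3T)^{2^h}$ sequences, and the examples read during the call always form a prefix of one of them. A fixed sequence is weakly adaptive, with lists of size one.

\begin{theorem}\label{t:main}
Run Algorithm~\ref{alg} on a weakly adaptive input of $n\le T$ examples, and define $\chi_t$, $\Lambda$, $P^*$ and $N$ from these examples. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\chi_t\le v_t\le(1+\varepsilon)\chi_t\quad\text{for all $t$},
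\qquad\qquad
\sum_{t=1}^n\frac{(y_t-m_t)^2}{1+v_t}\le\Bigl(1+\frac1T\Bigr)P^*.
\end{equation}
On the same event, the number of operations is $\tO\bigl(N+(d+\Lambda)d^{\omega-1}\bigr)$ with long leaves, and $\tO\bigl((d+n)d^{\omega-1}\bigr)$ with short leaves.
\end{theorem}
\begin{proof}
We first define the good event. Consider a call of height $h$ with input $s=(w,Z)$, and condition on the past. Take a sequence in its list, and a prefix $E$ of length at most $T$ whose matrix $B=XZ$ has $D(B)\le2^{h+1}$. Apply Lemma~\ref{l:compress} with $z=B^\top r$, and also with $z=Z^\top x$, where $x$ is the next instance of the sequence, if there is one. We may take $\gamma^2=10\cdot2^h\ln(3T/\delta)$, because $(\sqrt5+\sqrt{10})^2<30$. The probability that any of these applications fails is at most
\[
2(T+1)\,(3T)^{2^h}\cdot3\Bigl(\frac{\delta}{3T}\Bigr)^{5\cdot2^h}\le\frac\delta{8T}.
\]
If $\ts=s$, the conclusions of the lemma hold trivially. There are fewer than $4T$ calls. So, with probability at least $1-\delta$, all these applications and all applications of Lemma~\ref{l:absorb} succeed. Assume that they do.

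We claim the following for every call of height $h$ with input $s$. If $E$ is a prefix of the examples read during the call, and $x_t$ is the next instance read during the call (if any), then
\begin{gather}
V(s;E,x_t)\le v_t\le e^{5\eta(2h+1)}\,V(s;E,x_t),\label{eq:indV}\\
\sum_{j\in E}\frac{(y_j-m_j)^2}{1+v_j}\le(1+\zeta)^hP(s;E).\label{eq:indP}
\end{gather}
We use induction on $h$. We first show both statements with $\ts$ in place of $s$, and with the factor $e^{10\eta h}$ in~\eqref{eq:indV}. For $h=0$ they are equalities, by the definition of $v_t$ and by~\eqref{eq:ridge}. For $h>0$, as long as we are in the first recursive call, they follow from the induction hypothesis. In the second recursive call, write $E=E_1E_2$, where $E_1$ was read by the first one. The induction hypothesis compares $v_t$ with $V(s';E_2,x_t)$, and bounds the sum by $(1+\zeta)^{h-1}\bigl(P(\ts;E_1)+P(s';E_2)\bigr)$. Lemma~\ref{l:absorb} then gives both statements.

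To pass from $\ts$ to $s$, we use a second induction, on the length of $E$. Suppose that the left inequality in~\eqref{eq:indV} holds for all the instances in $E$. The call has $2^h$ leaves, and in each of them the terms $v_j/(1+v_j)$ sum to less than $2$. So~\eqref{eq:deff} gives
\[
D(B)\le\sum_{j\in E}\frac{v_j}{1+v_j}\le2^{h+1}.
\]
The good event therefore covers $E$. By~\eqref{eq:PV},
\[
P(\ts;E)\le P(s;E),\qquad V(s;E,x_t)\le V(\ts;E,x_t)\le e^{5\eta}\,V(s;E,x_t).
\]
This proves~\eqref{eq:indV} and~\eqref{eq:indP}, and completes both inductions. At the root we obtain~\eqref{eq:main}, because $e^{5\eta(2\bar h+1)}\le e^{\varepsilon/2}\le1+\varepsilon$ and $(1+\zeta)^{\bar h}\le1+1/T$. In particular,
\begin{equation}\label{eq:mass}
\sum_t\frac{v_t}{1+v_t}\le(1+\varepsilon)\Lambda.
\end{equation}

It remains to count operations. Inside a leaf we maintain $\alpha^*$ and $H^{-1}$, in dimension at most $k_0$, by the Sherman-Morrison formula. This takes $O(k_0\norm{x_t}_0+k_0^2)$ operations per example, hence $\tO(N)$ in total. The terms $N_E$ of Lemma~\ref{l:absorb} sum to at most $N$ at each height. Apart from these costs, the root takes $\tO(d^\omega)$ operations. Any other call of height $h$ handles states with at most $p=\min\{d,2k_h\}$ columns, and takes $\tO(dp^{\omega-1})$ operations. If $\ell$ leaves are started, there are at most $1+\ell/2^h$ calls of height $h$, and
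\[
\Bigl(1+\frac{\ell}{2^h}\Bigr)dp^{\omega-1}\le d^\omega+2k_0\,\ell\,d^{\omega-1}.
\]
With long leaves, $\ell\le1+2\Lambda$ by~\eqref{eq:mass}. With short leaves, $\ell\le n+1$ and $N\le n(d+1)$. Summing over the heights concludes the proof.
\end{proof}

\section{Online regression}
We begin with the square loss. The regret of the predictions $\hat y_t$ is
\[
R_T(u)=\frac12\sum_{t=1}^T(y_t-\hat y_t)^2-\frac12\sum_{t=1}^T(y_t-u^\top x_t)^2.
\]
When $|y_t|\le Y$, the Vovk-Azoury-Warmuth forecaster guarantees $R_T(u)\le\frac a2\norm{u}^2+\frac{Y^2}2\Lambda$, using order $Td^2$ operations.

\begin{cor}\label{c:vaw}
Run Algorithm~\ref{alg} with long leaves and predict $\hat y_t=m_t/(1+v_t)$. For every sequence with $|y_t|\le Y$, with probability at least $1-\delta$,
\[
R_T(u)\le\frac a2\norm{u}^2+\frac{Y^2}2\bigl((1+\varepsilon)\Lambda+1\bigr)\qquad\text{for all $u\in\R^d$},
\]
and the total number of operations is
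\[
\tO\Bigl(N+d^\omega\ln\Bigl(e+\frac1{ad}\sum_t\norm{x_t}^2\Bigr)\Bigr).
\]
If the examples may depend on past predictions and $Y$ is known, the same bound plus $Y^2$ is attained with $\tO\bigl((T+d)d^{\omega-1}\bigr)$ operations.
\end{cor}
\begin{proof}
Expanding the squares shows that
\[
(y_t-\hat y_t)^2=\frac{(y_t-m_t)^2}{1+v_t}+\frac{y_t^2v_t}{1+v_t}-\frac{m_t^2v_t}{(1+v_t)^2}.
\]
Sum over $t$ and use~\eqref{eq:main}, \eqref{eq:mass} and $P^*\le TY^2$. The running time follows from~\eqref{eq:Lambda}.

For the last statement, use short leaves and announce the multiple of $Y/T$ in $[-Y,Y]$ nearest to $\hat y_t$. This adds at most $Y^2/T$ to each loss. The examples of a call of height $h$ are determined by the past and by at most $2^h$ announcements, each of which has $2T+1$ possible values. Hence the input is weakly adaptive.
\end{proof}

Theorem~\ref{t:main} also gives the guarantee of the Online Newton Step for losses of a linear prediction. Suppose that the losses $\ell_t:[-C,C]\to\R$ satisfy $|\ell_t'|\le1$ and
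\begin{equation}\label{eq:exp}
\ell_t(p)-\ell_t(z)\le\ell_t'(p)(p-z)-\frac\kappa2\,\ell_t'(p)^2(p-z)^2\qquad\text{for all $p,z\in[-C,C]$}.
\end{equation}
Exp-concave losses, including the logistic loss, satisfy~\eqref{eq:exp} for some $\kappa>0$ \citep{HAK}.

\begin{cor}
There is an algorithm that uses $\tO\bigl((T+d)d^{\omega-1}\bigr)$ operations and whose predictions $p_t$ satisfy, with probability at least $1-\delta$,
\[
\sum_{t=1}^T\bigl(\ell_t(p_t)-\ell_t(u^\top x_t)\bigr)\le\frac{\kappa a}2\norm{u}^2+\frac{1+\varepsilon}{2\kappa}\ln\det(A_T/a)+C+\frac{(1+\kappa C)^2}{2\kappa}
\]
for all $u$ with $\max_t|u^\top x_t|\le C$. The instances and losses may depend on past predictions.
\end{cor}
\begin{proof}
Use short leaves, and let $w_t$ be the vector $w$ of the current leaf. Let $p_t$ be the multiple of $C/T$ in $[-C,C]$ nearest to $w_t^\top x_t$, and let $g_t=\ell_t'(p_t)$. If $g_t(w_t^\top x_t-p_t)<-C/T$, then $p_t$ is an endpoint of the interval and minimizes $\ell_t$. Such a round has nonpositive regret, and we feed the algorithm the example $(0,0)$. On the set $S$ of the other rounds, we feed it $(g_tx_t,\;g_tp_t-1/\kappa)$. A round has at most $2T+3\le3T$ outcomes, so the input is weakly adaptive.

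For $t\in S$, the squared error of the algorithm on its example is at least $\kappa^{-2}-2C/(\kappa T)$. By~\eqref{eq:exp}, that of $u$ is at most $\kappa^{-2}-\frac2\kappa\bigl(\ell_t(p_t)-\ell_t(u^\top x_t)\bigr)$. For the examples fed, $P^*\le T(C+1/\kappa)^2$, and $\Lambda\le\ln\det(A_T/a)$ because $|g_t|\le1$. Now~\eqref{eq:main} and~\eqref{eq:mass} give
\[
\frac{|S|-(1+\varepsilon)\Lambda}{\kappa^2}-\frac{2C}\kappa\le a\norm{u}^2+\frac{|S|}{\kappa^2}-\frac2\kappa\sum_{t\in S}\bigl(\ell_t(p_t)-\ell_t(u^\top x_t)\bigr)+\Bigl(C+\frac1\kappa\Bigr)^2,
\]
and the bound follows by rearranging.
\end{proof}

\section{Binary classification: private and public weights}
Now let $y_t\in\{-1,+1\}$. The learner holds a weight vector $w_t$, chosen before $x_t$ is seen. We write $\scM$ for the set of mistakes, that is, rounds with $y_tw_t^\top x_t\le0$. A conservative algorithm updates only on $\scM$, and we then set $\scU=\emptyset$. An aggressive algorithm also updates on the set $\scU$ of rounds with $0<y_tw_t^\top x_t<1$. Let $M=|\scM|$, $U=|\scU|$ and $L(u)=\sum_t[1-y_tu^\top x_t]_+$.

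\subsection{Private weights}
Run Algorithm~\ref{alg} with short leaves on the examples in $\scM\cup\scU$, and let $w_t$ be the vector $w$ of the current leaf. The adversary may choose $(x_t,y_t)$ knowing which earlier rounds were mistakes. Ties aside, this is the same as knowing the earlier predicted labels.

\begin{cor}\label{c:sop}
With probability at least $1-\delta$, for all $u\in\R^d$,
\[
M+U\le L(u)+\sqrt{a\norm{u}^2+\sum_{t\in\scM\cup\scU}(u^\top x_t)^2}\;\sqrt{(1+\varepsilon)\Lambda+U+1},
\]
where $\Lambda$ is computed on $\scM\cup\scU$. The number of operations is $O(N)+\tO\bigl((d+M+U)d^{\omega-1}\bigr)$, where $N$ is the size of the whole sequence.
\end{cor}
\begin{proof}
The examples of a call of height $h$ are determined by the past and by the times and types of its at most $2^h$ updates. This leaves at most $(2T+1)^{2^h}$ possibilities, so Theorem~\ref{t:main} applies. On a mistake, $(y_t-m_t)^2\ge1$. Let $A=aI+\sum_{t\in\scM\cup\scU}x_tx_t^\top$. We use~\eqref{eq:main}, \eqref{eq:mass} and $P^*\le T$, and then bound $P^*$ by the objective at $\lambda u$, for $\lambda>0$:
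\[
M-(1+\varepsilon)\Lambda\le P^*+1\le\lambda^2u^\top Au-2\lambda\bigl(M+U-L(u)\bigr)+M+U+1.
\]
Optimizing over $\lambda$ gives the bound. A round without an update takes one inner product.
\end{proof}

Apart from $\varepsilon$ and the additive $1$, these are the bounds of the second-order Perceptron \citep{CCG} and of AROW \citep{CKD}.

To compare them with the lower bound, we fix a class of sequences. A \emph{target} is a vector $u$ with $\norm{u}\le d$. An example is \emph{regular} for $u$ if
\[
\norm{x}\le d^3\qquad\text{and}\qquad1\le y\,u^\top x\le3.
\]
On regular sequences, the conservative algorithm with $a=d^{-2}$ has $M^2\le(1+9M)(2\Lambda+1)$, so $M=O(d\ln d)$ by~\eqref{eq:Lambda}. All its updates together take $\tO(d^\omega)$ operations. The second-order Perceptron has the same mistake bound and takes $O(d^3\ln d)$ operations.

\subsection{Public weights}
Consider now the following protocol. A target $u$ is fixed in advance. In each round the learner writes down $w_t$. A \emph{teacher}, who knows $u$ and sees $w_1,\dots,w_t$ but not the learner's random choices, either stops or returns a regular example with $y_tw_t^\top x_t\le0$. The learner has \emph{total time} $\tau$ if, for every target and every teacher, with probability at least $2/3$ it takes at most $\tau$ steps in the whole interaction. Each round counts for at least $d$ steps.

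In the OMv problem we are given a matrix $Q_0\in\{0,1\}^{n\times n}$, and then $n$ vectors in $\{0,1\}^n$, one at a time. The Boolean product of $Q_0$ with each vector must be output before the next vector arrives. The \emph{OMv conjecture} of \citet{HKNS} states that, for every $\rho>0$, no randomized algorithm does this in time $O(n^{3-\rho})$ with error probability at most $1/3$. They prove that the conjecture implies the same statement when polynomial time is allowed for preprocessing $Q_0$.

We work on a word RAM, with weights written in fixed point using $\mathrm{polylog}(d)$ bits. The proof also applies in the real arithmetic model of the previous sections, if the conjecture is assumed in that model.

\begin{theorem}\label{t:lower}
Under the OMv conjecture, for every $\rho>0$, no learner with public weights has total time $O(d^{3-\rho})$.
\end{theorem}

The idea is to place the target on the graph of the matrix. The teacher forces the learner to stay on the graph, to stay near what it could know about the target, and to move in a prescribed direction. The learner's weights then contain the image of a vector correlated with that direction.

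\begin{proof}
Suppose that a learner has total time $\tau=O(d^{3-\rho})$, where $0<\rho<1$. We solve OMv for large $n$, using $d=2n+1$. We describe the reduction with real numbers and treat rounding in the Appendix. Let $Q=Q_0/n$, so that $\norm{Q}_{\mathrm{op}}\le1$, and set
\[
m=\lceil n^{1-\rho/2}\rceil,\qquad J=\lceil n^{\rho/2}\rceil,\qquad R=8\sqrt{\ln n}.
\]
During preprocessing we draw $n^3$ independent uniform vectors $\sigma\in\{-1,+1\}^n$ and compute each $Q^\top\sigma$. No such vector is used twice.

\medskip\noindent\emph{Sessions.}
A session is an independent run of the learner with its own target $u=(1,g,Qg)$, where $g\in\R^n$ is standard Gaussian. It stores orthonormal vectors $e_1,\dots,e_j$, initially none, together with their images $Qe_i$ and the numbers $\xi_i=g^\top e_i$. Let $\Pi$ be the orthogonal projection onto their span, and let $c=\Pi g=\sum_i\xi_ie_i$.

The reduction accesses $g$ only through the $\xi_i$, and each $e_i$ is chosen before $\xi_i$ is seen. By rotation invariance, the part of $g$ orthogonal to the directions revealed so far is therefore standard Gaussian on their orthogonal complement, conditionally on the history.

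\medskip\noindent\emph{Steps.}
A step receives a unit vector $v$ and uses one session. If it succeeds, it returns vectors $z$ and $z'$ such that
\begin{equation}\label{eq:weak}
|z^\top v|\ge\tfrac15,\qquad\norm{z}\le6R,\qquad\norm{z'-Qz}\le2n^{-2}.
\end{equation}
If $\norm{\Pi v}\ge1/2$, the step returns $z=\Pi v$ and its exact image, computed from the stored images. Otherwise, let $e=(v-\Pi v)/\norm{v-\Pi v}$ and $\xi=g^\top e$. This pair is added to the session at the end of the step. If $|\xi|<1/2$, the step fails; this has conditional probability less than $0.4$.

If $|\xi|\ge1/2$, we resume the learner at its current weight vector and act as its teacher, always with the label $+1$. If the first weight is nonpositive, we return $x=(2,0,0)$. Otherwise we rescale the weights to $(1,\alpha,\beta)$, with $\alpha,\beta\in\R^n$. We identify an instance $x$ with the affine function $\phi(\alpha',\beta')=x^\top(1,\alpha',\beta')$, and apply the first of the following rules that is triggered.
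\begin{enumerate}
\item If $\norm{\alpha-c}>6R$, return $\phi=2-q^\top(\alpha'-c)/(2R)$, where $q=(\alpha-c)/\norm{\alpha-c}$.
\item If $|e^\top\alpha-\xi|>1/4$, return $\phi=2\pm12(e^\top\alpha'-\xi)$.
\item If $|\sigma^\top(\beta-Q\alpha)|>n^{-2}$ for one of $\lceil30\ln n\rceil$ unused sign vectors $\sigma$, return $\phi=2\pm3n^2\sigma^\top(\beta'-Q\alpha')$.
\end{enumerate}
With the appropriate sign, each rule has $\phi(\alpha,\beta)<-1$. Since $Q^\top\sigma$ is precomputed, the rules take $O(n\ln n)$ time. When no rule is triggered, we pause the learner and return
\[
z=\alpha-\Pi\alpha,\qquad z'=\beta-Q\Pi\alpha.
\]

We check~\eqref{eq:weak}. Since $z=(I-\Pi)(\alpha-c)$, the first rule gives $\norm{z}\le6R$. The second gives $|e^\top\alpha|\ge1/4$, so that $|z^\top v|=\norm{v-\Pi v}\,|e^\top\alpha|\ge\sqrt3/8>1/5$. Finally, $z'-Qz=\beta-Q\alpha$. By the Paley-Zygmund inequality, $|\sigma^\top b|\ge\norm{b}/2$ with probability at least $3/16$, for any fixed $b$. So if $\norm{\beta-Q\alpha}>2n^{-2}$, the third rule misses it with probability at most $n^{-6}$. With probability $1-o(1)$, this never happens during the reduction.

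We also check that the examples are regular. At the target, the second and third rules have $\phi=2$. For the first rule,
\[
|q^\top(g-c)|\le|\xi|+|q^\top(g-c-\xi e)|.
\]
Each term on the right is the absolute value of a conditionally centered Gaussian with variance at most one, and exceeds $R/2$ with probability at most $2n^{-8}$. If neither does, $\phi\in[3/2,5/2]$ at the target. Moreover, $\norm{g}\le n$ with probability $1-o(1)$, and then $\norm{u}\le d$ and all instances have norm at most $d^3$. A learner that runs for time $\tau$ receives fewer than $n^3$ examples. Hence, in any given session, they are all regular with probability $1-o(1)$.

\medskip\noindent\emph{Answering a query.}
Given a query $b\in\{0,1\}^n$, start with the residual $r=b$ and the estimate $0$. While $\norm{r}>n^{-2}$, run a step on $r/\norm{r}$. If it succeeds, let $\lambda=r^\top z/\norm{z}^2$, subtract $\lambda z$ from $r$, and add $\lambda z'$ to the estimate. By~\eqref{eq:weak}, each success multiplies $\norm{r}^2$ by at most $1-(30R)^{-2}$. So some $K=O(\ln^2n)$ successes suffice. Since $\norm{z}\ge1/5$, we have $|\lambda|\le5\sqrt n$, and the final estimate is within
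\[
10Kn^{-3/2}+n^{-2}<\frac1{2n}
\]
of $Qb$. Rounding recovers the integer vector $Q_0b$, and hence the Boolean product.

\medskip\noindent\emph{Scheduling.}
We keep $J$ sessions and use them in cyclic order, for one step each. After each cycle we compute the images $Qe$ of the at most $J$ new vectors in one batch. Thus a session has all its images whenever it is used. Applying Strassen's algorithm to $J\times J$ blocks, a batch takes time $O(n^2J^{0.81})$. A session is \emph{retired} when it holds $m$ vectors. It is \emph{aborted}, and the current step fails, when its learner exceeds time $\tau$. In both cases a new session takes its place. We allow at most $4nK$ steps in all.

Given the target of a session, the rest of the reduction is a randomized teacher for it, provided that we let this teacher stop before any irregular example. Indeed, until the session is aborted, the reduction looks only at the weights that its learner writes. So each session is aborted with probability at most $1/3+o(1)\le1/2$, conditionally on the history at its creation. At most $J+4nK/m$ sessions are not aborted. The expected number of sessions is therefore at most $2(J+4nK/m)$. By Markov's inequality, with probability at least $0.9$ there are $O(n^{\rho/2}K)$ sessions.

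By Azuma's inequality, with probability $1-o(1)$ at most $2nK$ steps fail because $|\xi|<1/2$. Fewer than $nK$ steps fail because of an abort. So the allowed steps suffice for all $n$ queries. Up to logarithmic factors, the time after preprocessing is
\[
\underbrace{n^{\rho/2}\,\tau}_{\text{learners and rules}}\;+\;\underbrace{n\cdot mn}_{\text{projections}}\;+\;\underbrace{(n/J)\,n^2J^{0.81}}_{\text{batches}},
\]
and the total is $O(n^{3-\rho/11})$. We stop the reduction if it exceeds this bound. All answers are correct with probability at least $0.9-o(1)$, which contradicts the conjecture.
\end{proof}

\subsection{Diagonal updates and cutting planes}
A deterministic algorithm gains nothing from hiding its weights, since any interaction with a teacher can be replayed as a fixed sequence. Theorem~\ref{t:lower} thus limits all deterministic ways of making the second-order update cheaper, as long as $w_t$ is formed before $x_t$ is seen.

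\begin{cor}
Assume the OMv conjecture, and let $c\in[0,1]$ and $\rho>0$. No deterministic algorithm that forms $w_t$ before seeing $x_t$, and takes time $O(d^{1+c})$ per round, makes $O(d^{2-c-\rho})$ mistakes on all regular sequences.
\end{cor}
\begin{proof}
Against a teacher every round is a mistake, so the total time would be $O(d^{3-\rho}+d^2)$.
\end{proof}

In particular, such an algorithm with diagonal, linear-time updates cannot guarantee $O(d^{2-\rho})$ mistakes where the full matrix guarantees $O(d\ln d)$. The exponent is tight for every $c$. Indeed, one can spread each update of the second-order Perceptron over $d^{1-c}$ rounds, and ignore the examples that arrive in the meantime.

In the convex feasibility problem, a convex set lies in a known ball of radius $R_0$ and contains an unknown ball of radius $r_0$. We must find a point of the set using a separation oracle. The oracle may return any separating hyperplane, possibly depending on earlier queries, and each call counts for $d$ steps. When $R_0/r_0$ is polynomial in $d$, the method of \citet{JLSW} takes $O(d^3\ln d)$ operations.

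\begin{cor}
Under the OMv conjecture, for every $\rho>0$, no randomized algorithm solves convex feasibility with $R_0/r_0=4d^4$ in time $O(d^{3-\rho})$ with success probability $2/3$.
\end{cor}
\begin{proof}
Given a target $u$, take the ball of radius $r_0=d^{-3}/2$ around $u$ as the convex set, and let $R_0=2d$. Use the queries and the output of the algorithm as public weights. A regular example has $y\,x^\top u'\ge1/2$ for every $u'$ in the set. So every answer of a teacher is a separating hyperplane, and the teacher must stop once a point of the set is written. The algorithm is therefore a learner with total time $O(d^{3-\rho})$.
\end{proof}

\section{Conclusions}
The guarantees of second-order algorithms do not require quadratic time per update. With random regularizers of low rank, online least squares can be run in the best known time of its offline counterpart, up to logarithmic factors, and the same method applies to classification and to exp-concave losses. Under the OMv conjecture, this speedup is impossible for classifiers whose weights are public, and cubic time is optimal for cutting plane methods.

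Our upper bounds are amortized and assume exact arithmetic. The algorithm stores past examples, and the logarithmic factors are large, so we make no claim about its practical speed.

Two problems remain. The first is to obtain $\tO(d\ln(1/\gamma))$ mistakes in subquadratic time per mistake on all sequences with normalized margin $\gamma$. Like the second-order Perceptron, our algorithm pays for examples with large margins, and removing this dependence seems to require lowering the weight of old examples. The second is to extend Theorem~\ref{t:lower} to deterministic learners whose weights may depend on the current instance, as in the diagonal algorithm of \citet{OCC}.

\appendix
\section*{Technical lemmas}
\begin{proof}[Proof of Lemma~\ref{l:absorb}]
We use the sparse subspace embeddings of \citet{NN}, with the bounds of \citet{Cohen}. There is an efficiently sampled random matrix $S$, with $O(p\ln(p/\delta')/\eta^2)$ rows and $O(\ln(p/\delta')/\eta)$ nonzero entries per column, that has the following property. For any fixed subspace of dimension at most $p+1$, with probability at least $1-\delta'$, every $z$ in the subspace satisfies
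\[
(1-\eta)\norm{z}^2\le\norm{Sz}^2\le(1+\eta)\norm{z}^2.
\]
Apply this to the span of $r$ and the columns of $B$. Compute $SB$ as $(SX)Z$, and let $\widehat H=I+(SB)^\top SB$. Then $(1-\eta)H\preceq\widehat H\preceq(1+\eta)H$.

Write $P=P(s;E)$, and let $\alpha_0$ minimize $\norm{\alpha}^2+\norm{S(r-B\alpha)}^2$. The unsketched objective at $\alpha_0$ is at most $\frac{1+\eta}{1-\eta}P\le2P$, so~\eqref{eq:square} gives $\norm{\alpha_0-\alpha^*}_H^2\le P$. Now iterate
\[
\alpha_{i+1}=\alpha_i-\widehat H^{-1}\bigl(\alpha_i+B^\top(B\alpha_i-r)\bigr).
\]
Each iteration multiplies $\norm{\alpha_i-\alpha^*}_H$ by at most $\eta/(1-\eta)\le1/2$. It takes $O(N_E+dp)$ operations when $X$ and $Z$ are applied separately. After $O(\ln\frac1{\eta\zeta})$ iterations we have a vector $\hat\alpha$ with $\norm{\hat\alpha-\alpha^*}_H^2\le\eta\zeta P$. Factor $\widehat H=F^\top F$ and return
\[
s'=\bigl(w+Z\hat\alpha,\;(1+\eta)ZF^{-1}\bigr).
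\]
Splitting the dense products into $p\times p$ blocks gives the stated cost.

Let $H'=\widehat H/(1+\eta)^2$, so that $e^{-5\eta}H\preceq H'\preceq H/(1+\eta)$. For $E'=(X',y')$, put $B'=X'Z$ and $r'=y'-X'w$. A change of variables gives
\[
V(s';E',x)=x^\top Z\bigl(H'+B'^\top B'\bigr)^{-1}Z^\top x,\qquad
P(s';E')=\min_\alpha\bigl(\norm{\alpha-\hat\alpha}_{H'}^2+\norm{r'-B'\alpha}^2\bigr).
\]
The quantity $V(s;EE',x)$ is given by the first expression with $H$ in place of $H'$, which proves the variance bounds. For the other bound, Young's inequality yields
\[
\norm{\alpha-\hat\alpha}_{H'}^2\le\norm{\alpha-\alpha^*}_H^2+\frac1\eta\norm{\hat\alpha-\alpha^*}_H^2\le\norm{\alpha-\alpha^*}_H^2+\zeta P.
\]
By~\eqref{eq:square}, it follows that $P+P(s';E')\le P(s;EE')+\zeta P$. Since $P\le P(s;EE')$, the proof is complete.
\end{proof}

\begin{lemma}
The reduction in the proof of Theorem~\ref{t:lower} can be carried out on a word RAM with polylogarithmic overhead, using instances with $O(\ln n)$ bits per coordinate.
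\end{lemma}
\begin{proof}
Fix a large constant $C$. We store the directions of a session with $O(\ln n)$ bits, as the columns of a matrix $W$. We maintain $W^\top W=I+\Delta$, where the entries of $\Delta$ are at most $n^{-C}$ in absolute value. To form a new direction, we subtract the projection twice before normalizing. Since
\[
W^\top(I-WW^\top)^2v=\Delta^2W^\top v
\]
has norm $O(n^{2-2C})$, and the vector being normalized has norm at least $1/2$, the invariant is preserved when enough guard bits are used.

In the analysis, let the $e_i$ be the exact Gram-Schmidt orthonormalization of the stored columns. They differ from these columns by $n^{O(1)-C}$. The numbers $\xi_i=g^\top e_i$ are independent standard normals, so the machine does not need $g$. It draws their rounded values directly, up to total variation distance $n^{-C}$ each. The images are computed from $Q_0$ and the stored columns in integer arithmetic, so no error passes from one step to the next.

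The tests on the learner's weights are evaluated in exact rational arithmetic on the stored data. The third rule has integer coefficients. In the first two rules, rounding changes $\phi$ by $n^{O(1)-C}$ at the target, and by $n^{O(1)-C}(1+\norm{\alpha-c})$ at the learner's weights. Before rounding, $\phi\in[3/2,5/2]$ at the target, and $\phi\le-\max\{1,\norm{\alpha-c}/(6R)\}$ at the weights. So the rounded examples are still regular and are still mistakes.

Finally, we normalize only residuals of norm greater than $n^{-2}$, and each query involves at most $K$ successes. Hence rounding perturbs~\eqref{eq:weak} and each answer by $n^{O(1)-C}$, which is negligible for large $C$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Alman et~al.(2025)]{Alman}
J.~Alman, R.~Duan, V.~Vassilevska Williams, Y.~Xu, Z.~Xu, and R.~Zhou. More asymmetry yields faster matrix multiplication. In \emph{SODA}, 2025.

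\bibitem[Anderson and Anderson(1999)]{AA}
J.~L. Anderson and S.~L. Anderson. A Monte Carlo implementation of the nonlinear filtering problem to produce ensemble assimilations and forecasts. \emph{Monthly Weather Review}, 127, 1999.

\bibitem[Avron et~al.(2017)]{ACW}
H.~Avron, K.~L. Clarkson, and D.~P. Woodruff. Sharper bounds for regularized data fitting. In \emph{APPROX/RANDOM}, 2017.

\bibitem[Azoury and Warmuth(2001)]{AW}
K.~S. Azoury and M.~K. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. \emph{Machine Learning}, 43, 2001.

\bibitem[van den Brand et~al.(2019)]{BNS}
J.~van den Brand, D.~Nanongkai, and T.~Saranurak. Dynamic matrix inverse: Improved algorithms and matching conditional lower bounds. In \emph{FOCS}, 2019.

\bibitem[Bubeck et~al.(2019)]{Bubeck}
S.~Bubeck, Q.~Jiang, Y.~T. Lee, Y.~Li, and A.~Sidford. Complexity of highly parallel non-smooth convex optimization. In \emph{NeurIPS}, 2019.

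\bibitem[Calandriello et~al.(2017)]{CLV}
D.~Calandriello, A.~Lazaric, and M.~Valko. Second-order kernel online convex optimization with adaptive sketching. In \emph{ICML}, 2017.

\bibitem[Cesa-Bianchi et~al.(2005)]{CCG}
N.~Cesa-Bianchi, A.~Conconi, and C.~Gentile. A second-order Perceptron algorithm. \emph{SIAM Journal on Computing}, 34, 2005.

\bibitem[Clarkson and Woodruff(2013)]{CW}
K.~L. Clarkson and D.~P. Woodruff. Low rank approximation and regression in input sparsity time. In \emph{STOC}, 2013.

\bibitem[Cohen(2016)]{Cohen}
M.~B. Cohen. Nearly tight oblivious subspace embeddings by trace inequalities. In \emph{SODA}, 2016.

\bibitem[Crammer et~al.(2009)]{CKD}
K.~Crammer, A.~Kulesza, and M.~Dredze. Adaptive regularization of weight vectors. In \emph{NIPS}, 2009.

\bibitem[Davidson and Szarek(2001)]{DS}
K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume~1, 2001.

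\bibitem[Evensen(1994)]{Evensen}
G.~Evensen. Sequential data assimilation with a nonlinear quasi-geostrophic model using Monte Carlo methods to forecast error statistics. \emph{Journal of Geophysical Research}, 99, 1994.

\bibitem[Hazan et~al.(2007)]{HAK}
E.~Hazan, A.~Agarwal, and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69, 2007.

\bibitem[Henzinger et~al.(2015)]{HKNS}
M.~Henzinger, S.~Krinninger, D.~Nanongkai, and T.~Saranurak. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. In \emph{STOC}, 2015.

\bibitem[Jiang et~al.(2020)]{JLSW}
H.~Jiang, Y.~T. Lee, Z.~Song, and S.~C. Wong. An improved cutting plane method for convex optimization, convex-concave games, and its applications. In \emph{STOC}, 2020.

\bibitem[Jiang et~al.(2023)]{JPW}
S.~Jiang, B.~Peng, and O.~Weinstein. The complexity of dynamic least-squares regression. In \emph{FOCS}, 2023.

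\bibitem[Luo et~al.(2016)]{Luo}
H.~Luo, A.~Agarwal, N.~Cesa-Bianchi, and J.~Langford. Efficient second order online learning by sketching. In \emph{NIPS}, 2016.

\bibitem[Marsden et~al.(2022)]{MSSV}
A.~Marsden, V.~Sharan, A.~Sidford, and G.~Valiant. Efficient convex optimization requires superlinear memory. In \emph{COLT}, 2022.

\bibitem[Mhammedi and Gatmiry(2023)]{MG}
Z.~Mhammedi and K.~Gatmiry. Quasi-Newton steps for efficient online exp-concave optimization. In \emph{COLT}, 2023.

\bibitem[Nelson and Nguyen(2013)]{NN}
J.~Nelson and H.~L. Nguyen. OSNAP: Faster numerical linear algebra algorithms via sparser subspace embeddings. In \emph{FOCS}, 2013.

\bibitem[Orabona et~al.(2013)]{OCC}
F.~Orabona, K.~Crammer, and N.~Cesa-Bianchi. A generalized online mirror descent with applications to classification and regression. arXiv:1304.2994, 2013.

\bibitem[Vovk(2001)]{Vovk}
V.~Vovk. Competitive on-line statistics. \emph{International Statistical Review}, 69, 2001.

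\bibitem[Yang et~al.(2026)]{Yang}
S.~Yang, Y.~Wan, Y.~Wang, and L.~Zhang. Efficient preconditioned optimization methods with Frequent Directions. arXiv:2610.16792, 2026.

\bibitem[Zhdanov and Kalnishkan(2013)]{ZK}
F.~Zhdanov and Y.~Kalnishkan. An identity for kernel ridge regression. \emph{Theoretical Computer Science}, 473, 2013.

\end{thebibliography}
\end{document}
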